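# Batch Mode Sparse Active Learning Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

***Abstract*—The BMSAL-L1 problem of Shi and Zhao asks for $k$ out of $n$ samples of rank $d$ over which the whole data set has representations of small $\ell^1$ norm. Their main theorem claims the approximation rate $1-1/e$ by submodularity. We show that the objective is not submodular, and that a rate tending to one is nevertheless attainable. For $k\ge 2d$ and every admissible choice of the additive constant in the objective, a deterministic polynomial-time algorithm attains the rate**
$$1-O\Big(\min\Big\{\frac{d\,\ln k\,\ln^2 d}{k}+\frac dn,\ \frac{d^{3/2}}{n}\Big\}\Big).$$
**The exponent of $d/k$ is optimal: the rate $1-(d/k)^{1+\epsilon}$ is NP-hard for every fixed $\epsilon>0$. The main tool is a geometric inequality: any $n$ pairwise non-parallel vectors of rank $d$ contain a basis over which their total $\ell^1$ cost is at least $2n^2/(\pi d)$.**

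***Keywords*-active learning; sparse representation; greedy algorithm; hyperplane arrangement; hardness of approximation**

## I. Introduction

A sparse classifier expands a test sample over a labeled dictionary by $\ell^1$ minimization and reads the class from the coefficients [19]. When labels are expensive, one must first decide which samples should form the dictionary.

Shi and Zhao [18] formalized this decision as *batch mode sparse active learning* (BMSAL), with one objective for each of three classifiers. Their Theorem 2 gives greedy selection the rate $1-1/e$ for the nearest neighbor (NN) and $\ell^1$ (L1) objectives, and the same rate with an additive loss for the nearest subspace (NS) objective. (The printed statement repeats the NN inequality where the L1 inequality, derived from their Lemma 4, is meant.)

The NN part is a case of submodular maximization [15]. The NS part comes from dictionary selection [13] and was later sharpened by spectral methods [9, 2]. Much less is known about the L1 part, which is our subject. You et al. [20] select exemplars by the largest $\ell^1$ cost of a sample and prove that every subspace is represented. Barycentric spanners [4], volumetric spanners [6] and greedy column removal [3] all give dictionaries with bounded coefficients. These coefficient bounds alone give no rate for the L1 objective, and we know of no earlier valid rate for it.

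### A. Challenges and Contributions

There are three difficulties.

- *Submodularity fails.* Lemma 1 is a counterexample with ten samples to Lemma 4 of [18].
- *A replacement is needed.* We show that some basis inside the data has a high cost (Lemma 2). Applied to quotients of the data, this forces many samples to have nearly proportional coordinates, so greedy selection makes progress. Theorem 1 gives the resulting rates. They exceed $1-1/e$ in each of the following cases, and tend to one as the margin grows:
  - $k\ge Cd\ln^3 d$, for an absolute constant $C$ and $d\ge2$;
  - $k\ge 2d$ and $n\ge 6.1\,d^{3/2}$;
  - $k\ge d$ and $n\ge 4.3\,d^2$.
- *The rate should be near the best possible.* Theorem 2 shows that the exponent of $d/k$ cannot be improved unless P = NP.

We do not claim the rate $1-1/e$ outside these cases, and we leave the NN and NS parts unchanged.

Section II states the model. Section III presents the algorithms and proves their rates. Section IV constructs hard data sets, and Section V concludes.

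## II. Sparse Representation

### A. The Model

Let $\mathcal S$ be a set of $n$ pairwise non-parallel unit vectors. This includes the setting of [18], where the samples are distinct unit vectors with nonnegative inner products. We identify the span of $\mathcal S$ with $\mathbb R^d$, and a dictionary $\mathcal D\subseteq\mathcal S$ with the matrix of its columns. Put
$$v_x(\mathcal D)=\min\{\|\alpha\|_1:\mathcal D\alpha=x\},\qquad L(\mathcal D)=\sum_{x\in\mathcal S}v_x(\mathcal D).$$
The problem **BMSAL-L1** is to maximize
$$g(\mathcal D)=\Lambda-L(\mathcal D)\quad\text{subject to }|\mathcal D|=k. \tag{1}$$

The cost $L$ is finite exactly on spanning dictionaries, so we assume $d\le k\le n$. In [18], $\Lambda$ is a constant that makes $g$ nonnegative. We require this only on spanning dictionaries. Thus $\Lambda$ is *admissible* if
$$\Lambda\ge W:=\max\{L(\mathcal B):\mathcal B\subseteq\mathcal S\text{ is a basis}\}.$$
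The triangle inequality gives $v_x\ge1$, so $W\ge n$.

As in [18], all rates refer to $g$, and they are not multiplicative guarantees for $L$. The choice $\Lambda=W$ is the most demanding one. Our algorithms use neither $\Lambda$ nor $W$.

| Symbol | Explanation |
|---|---|
| $n,\ d,\ k$ | Number of samples, their rank, and the batch size |
| $v_x,\ L$ | Cost of one sample and of all samples |
| $W$ | Cost of the worst basis |
| $\mathcal D^*$ | An optimal solution of (1) |

*Table I. Notation*

### B. Data Sets from Graphs

Place the vertices of a simple graph at linearly independent points $P_u$. For each oriented edge $uw$, take the sample $x=(P_w-P_u)/\|P_w-P_u\|_2$. A representation of $x$ is then a flow from $u$ to $w$, and a cheapest flow follows a shortest path. Therefore
$$v_x(\mathcal D)=\frac{\text{length of a shortest }u\text{–}w\text{ path in }\mathcal D}{\text{length of }uw}. \tag{2}$$
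Lengths are Euclidean, and paths may ignore orientations.

**Lemma 1.** *The function $g$ is not submodular, even on spanning dictionaries of nonnegative unit vectors.*

*Proof:* Let $\mathcal D$ be the tree formed by the paths $o\,u_1u_2u_3$, $o\,p_1p_2$ and $o\,w_1w_2$. Add the edges $a=u_3w_2$, $b=w_1p_2$ and $c=u_3p_2$. The graph is bipartite. Placing each vertex $u$ at $\pm e_u$ according to its side gives the samples $(e_u+e_w)/\sqrt2$.

Tree edges always cost 1. By (2), the costs of $(a,b,c)$ over $\mathcal D$, $\mathcal D\cup\{a\}$, $\mathcal D\cup\{b\}$ and $\mathcal D\cup\{a,b\}$ are, respectively,
$$(5,3,5),\quad(1,3,5),\quad(5,1,5),\quad(1,1,3).$$
So adding $a$ gains 4 at $\mathcal D$ and gains 6 at $\mathcal D\cup\{b\}$. ■

## III. The Proposed Approach

### A. The Cost of the Worst Basis

We first bound $W$ from below, in a weighted form that will be needed for quotients. The first step translates a cone into itself under an exponential density. A device of this kind was used by Dadush and Hähnle [8] to analyze the shadow simplex method.

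**Lemma 2.** *Let $a_1,\dots,a_h$ be nonzero, pairwise non-parallel vectors spanning $\mathbb R^j$, and let $m_1,\dots,m_h>0$. Some basis $E$ among these vectors satisfies*
$$\sum_c m_c\|E^{-1}a_c\|_1\ \ge\ \frac{2}{\pi j}\Big(\sum_c\sqrt{m_c}\Big)^2 .$$
*In particular,*
$$W\ge \frac{2n^2}{\pi d}. \tag{3}$$

*Proof:* Let $M$ be the maximum of the left side over all bases. Define the norm $F(z)=\sum_c m_c|a_c^Tz|$, and let $Z$ be a random vector with density proportional to $e^{-F(z)}$. We estimate in two ways the probability that $Z$ is close to one of the hyperplanes $a_c^\perp$.

*Upper estimate.* Consider a nonempty chamber $\mathcal C=\{z:s_ca_c^Tz>0\ \forall c\}$, where $s_c=\pm1$. The polyhedron $\{u:s_ca_c^Tu\ge1\ \forall c\}$ is nonempty and contains no line, so it has a vertex $u$. The constraints tight at $u$ include a basis $E$, and $\|E^Tu\|_\infty=1$. Hence
$$|a_c^Tu|=|(E^{-1}a_c)^TE^Tu|\le\|E^{-1}a_c\|_1,$$
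which gives $F(u)\le M$.

For $z\in\mathcal C$ and $t>0$, the point $z'=z+tu$ lies in $\mathcal C$. It satisfies $\min_c|a_c^Tz'|>t$ and $F(z')\le F(z)+tM$. Translation preserves volume, so
$$\Pr\big[Z\in\mathcal C,\ \min_c|a_c^TZ|>t\big]\ge e^{-tM}\Pr[Z\in\mathcal C].$$
Summing over the chambers gives
$$\Pr\big[\min_c|a_c^TZ|\le t\big]\le 1-e^{-tM}\le tM. \tag{4}$$

*Lower estimate.* Apply the identity
$$e^{-|y|}=\int_0^\infty e^{-sy^2}\,\frac{e^{-1/(4s)}}{2\sqrt\pi\,s^{3/2}}\,ds$$
to each factor $e^{-m_c|a_c^Tz|}$ of the density. Since the $a_c$ span $\mathbb R^j$, this writes the law of $Z$ as a mixture of centered nondegenerate Gaussian laws. Let $\omega$ be the mixing variable, and let $\sigma_c(\omega)>0$ be the conditional standard deviation of $a_c^TZ$.

For $c\ne c'$, the vectors $a_c,a_{c'}$ are independent. Given $\omega$, the pair $(a_c^TZ,a_{c'}^TZ)$ therefore has a bounded density, and it lies in $[-t,t]^2$ with probability $O_\omega(t^2)$. By the Bonferroni inequalities,
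$$\lim_{t\to0}\frac1t\Pr\big[\min_c|a_c^TZ|\le t\ \big|\ \omega\big]=\sqrt{\frac2\pi}\sum_c\frac1{\sigma_c(\omega)} .$$
Put $w_c=\mathbb E|a_c^TZ|=\sqrt{2/\pi}\,\mathbb E\sigma_c$. Fatou's lemma with (4), followed by Jensen's inequality, gives
$$M\ge\sqrt{\frac2\pi}\sum_c\mathbb E\frac1{\sigma_c}\ge\frac2\pi\sum_c\frac1{w_c}.$$

*Conclusion.* Differentiating $\int e^{-\beta F}=\beta^{-j}\int e^{-F}$ at $\beta=1$ shows that $\sum_cm_cw_c=\mathbb EF(Z)=j$. The Cauchy–Schwarz inequality now gives $(\sum_c\sqrt{m_c})^2\le j\sum_c1/w_c\le\pi jM/2$. ■

The constant $2/\pi$ in (3) cannot be raised above $2/3$. To see this, take the complete graph on $d+1$ vertices with $P_u=e_u$. The path maximizes the total distance among trees, so $W=\binom{d+2}{3}=(\frac23+o(1))n^2/d$.

Earlier work bounds $n$ in terms of the largest *single* coefficient $\kappa$ of a sample over a basis. Dadush et al. [7] proved $n\le\pi d^4\kappa$ for $d\ge4$. Further bounds appear in [14], and in [16] for integer matrices. Since $W\le nd\kappa$, inequality (3) implies $n\le\frac\pi2d^2\kappa$; we claim no priority for this consequence. Our application needs more than one large coefficient. It needs one basis that is expensive for the samples on average.

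### B. Algorithms and Their Approximation Bounds

Algorithm 1 is the greedy algorithm of [18], started from a 2-approximate barycentric spanner [4].

> **Algorithm 1** Seeded Greedy Selection
>
> **Input:** $\mathcal S,k$
> 1. Let $\mathcal B\subseteq\mathcal S$ be any basis.
> 2. While $|(\mathcal B^{-1}x)_i|>2$ for some $x\in\mathcal S$ and $i$, replace column $i$ of $\mathcal B$ by $x$.
> 3. Set $\mathcal D\leftarrow\mathcal B$.
> 4. While $|\mathcal D|<k$, add a sample $y\notin\mathcal D$ minimizing $L(\mathcal D\cup\{y\})$.
> 5. Return $\mathcal D$.

Each exchange more than doubles $|\det\mathcal B|$, and each $v_x$ is the value of a linear program. The running time is therefore polynomial on rational input.

From now on $\mathcal B=(b_1,\dots,b_d)$ is the basis in line 3, and $\hat x=\mathcal B^{-1}x$. Thus $\|\hat x\|_\infty\le2$, and $v_x(\mathcal D)\le2d$ whenever $\mathcal D\supseteq\mathcal B$. For $J\subseteq\{1,\dots,d\}$, we say that a pair $(x,y)$ *collides on $J$* if the restrictions $\hat x_J,\hat y_J$ are linearly dependent.

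The next two lemmas show that collisions are frequent and that they yield a good greedy step. Restricting to random coordinates is the standard approach to packing bounds such as Haussler's [12]. Davies et al. [10] used that bound to find short circuits in matroids.

**Lemma 3.** *Let $U\subseteq\mathcal S$ have $m$ elements, and let $1\le|J|\le j$. At least $m^3/(2jW)$ ordered pairs in $U\times U$ collide on $J$.*

*Proof:* Let $U'=\{x\in U:\hat x_J\neq0\}$ and $m'=|U'|$. If $m'=0$, all pairs collide, and the claim follows from $m\le W$.

Otherwise, partition $U'$ into classes with parallel restrictions, of sizes $m_c$. Let $a_c$ be a shortest restriction in class $c$. Apply Lemma 2 in the span of the $a_c$, which has dimension at most $j$. We obtain a basis $E$ of that span, formed by the restrictions of a set $Y\subseteq U'$.

The set $Y\cup\{b_i:i\notin J\}$ is independent and its span contains $U'$. Extend it to a basis $\mathcal B'\subseteq\mathcal S$. In the expansion of $x\in U'$ over $\mathcal B'$, the coefficients on $Y$ are those of $\hat x_J$ over $E$. If $x$ is in class $c$, their $\ell^1$ norm is at least $\|E^{-1}a_c\|_1$, because $a_c$ is shortest. Hence
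$$W\ge L(\mathcal B')\ge\frac1{2j}\Big(\sum_c\sqrt{m_c}\Big)^2 .$$

Hölder's inequality gives $m'^3\le(\sum_c\sqrt{m_c})^2\sum_cm_c^2$. So the number $\sum_cm_c^2$ of colliding pairs within $U'$ is at least $m'^3/(2jW)$. All $m^2-m'^2$ pairs outside $U'\times U'$ also collide. Finally,
$$m^3-m'^3\le(m+m')(m^2-m'^2)\le2jW(m^2-m'^2),$$
so the two counts add up to at least $m^3/(2jW)$. ■

**Lemma 4.** *Let $k\ge3$, $\mathcal D\supseteq\mathcal B$ and $4\le\theta\le2d$. Let $m$ be the size of $U=\{x:v_x(\mathcal D)\ge\theta\}$, and suppose that*
$$m\theta\ge\frac{288\,dW\ln k}{k}. \tag{5}$$
*Then some $y\notin\mathcal D$ satisfies*
$$L(\mathcal D)-L(\mathcal D\cup\{y\})\ge\frac{(m\theta)^2}{576\,dW\ln k}.$$

*Proof:* Call $(x,y)\in U\times U$ *near* if $s\hat x+t\hat y$ has at most $\theta/16$ nonzero entries for some $(s,t)\ne(0,0)$. Let $Q$ be the number of near ordered pairs.

Put $\ell=\lceil16d\ln k/\theta\rceil$. The quantity being rounded is at least 8, so $\ell\le18d\ln k/\theta$. Draw $2\ell$ independent uniform coordinates and let $J$ be the set drawn. A fixed set of more than $\theta/16$ coordinates is missed by $\ell$ draws with probability at most $e^{-\ell\theta/(16d)}\le1/k$.

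Suppose $(x,y)$ is not near. Except with probability $1/k$, the first $\ell$ draws include an $i$ with $\hat x_i\ne0$. Fix the first such $i$. Except with probability $1/k$, the last $\ell$ draws meet the support of $\hat x_i\hat y-\hat y_i\hat x$. In that case $(\hat x_J,\hat y_J)$ has a nonzero $2\times2$ minor. So the pair collides with probability at most $2/k$.

Taking expectations in Lemma 3 with $j=2\ell$, and then using (5), we get
$$Q\ge\frac{m^3\theta}{72\,dW\ln k}-\frac{2m^2}{k}\ge\frac{m^3\theta}{144\,dW\ln k}.$$

Say that $y$ *serves* $x$ if $\hat x-t\hat y$ has at most $\theta/16$ nonzero entries for some $|t|\le1$. In every near pair, one sample serves the other: divide the combination by its coefficient of larger modulus. Hence some $y\in U$ serves at least $Q/(2m)$ samples of $U$. This $y$ is outside $\mathcal D$, since $v_y(\mathcal D)>1$.

For a served sample, write $x=ty+\mathcal B(\hat x-t\hat y)$. The entries of $\hat x-t\hat y$ have modulus at most 4, so
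$$v_x(\mathcal D\cup\{y\})\le1+\theta/4\le\theta/2 .$$
No other cost increases. The total gain is therefore at least $Q\theta/(4m)$, as claimed. ■

For $k$ close to $d$ we use the greedy removal method of Avron and Boutsidis [3]. Let $\Phi(\mathcal D)=\sum_{x\in\mathcal S}\|\mathcal D^\dagger x\|_2^2$, where $\dagger$ is the pseudoinverse.

> **Algorithm 2** Greedy Removal
>
> **Input:** $\mathcal S,k$
> 1. Set $\mathcal D\leftarrow\mathcal S$.
> 2. While $|\mathcal D|>k$, remove a sample $b$ minimizing $\Phi(\mathcal D\setminus\{b\})$ among those for which $\mathcal D\setminus\{b\}$ spans $\mathbb R^d$.
> 3. Return $\mathcal D$.

The following estimate follows from their work. We include the short proof.

**Lemma 5.** *The output of Algorithm 2 satisfies $L(\mathcal D)\le n\sqrt{kd/(k-d+1)}$.*

*Proof:* Put $G=\mathcal D\mathcal D^T$ and $\Sigma=\sum_{x\in\mathcal S}xx^T$. Then $\Phi(\mathcal D)=\operatorname{tr}(G^{-1}\Sigma)$ and $\Phi(\mathcal S)=d$. For $b\in\mathcal D$, let $h_b=b^TG^{-1}b\le1$ and $q_b=b^TG^{-1}\Sigma G^{-1}b\ge0$.

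If $h_b<1$, removing $b$ preserves the rank and increases $\Phi$ by $q_b/(1-h_b)$, by the Sherman–Morrison formula. We have $\sum_bq_b=\Phi(\mathcal D)$ and $\sum_b(1-h_b)=|\mathcal D|-d$. So some allowed removal multiplies $\Phi$ by at most $1+1/(|\mathcal D|-d)$.

The product of these factors telescopes, and the output has $\Phi(\mathcal D)\le d(n-d+1)/(k-d+1)$. Finally, $L(\mathcal D)\le\sum_x\|\mathcal D^\dagger x\|_1\le\sqrt{kn\,\Phi(\mathcal D)}$. ■

Lemmas 2, 4 and 5 combine to give the main result.

**Theorem 1.** *For every data set and every admissible $\Lambda$, the following hold.*

- *If $k>d$, the output of Algorithm 1 satisfies*
$$g(\mathcal D)\ge\Big(1-\frac{2\pi d}{n}-\frac{576\,d\,\ln k\,\ln^2d}{k-d}\Big)\,g(\mathcal D^*).$$
- *If $k\ge d$, the output of Algorithm 2 satisfies*
$$g(\mathcal D)\ge\Big(1-\frac{\pi d}{2n}\sqrt{\frac{kd}{k-d+1}}\Big)\,g(\mathcal D^*).$$

*The output with the smaller cost $L$ attains the better of the two rates.*

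*Proof:* To obtain a rate $1-\eta$, it suffices to show $L(\mathcal D)\le\eta W$. Indeed, for $\eta\le1$ this gives $g(\mathcal D)\ge(1-\eta)\Lambda\ge(1-\eta)g(\mathcal D^*)$, and for $\eta>1$ the rate is trivial. The second statement therefore follows from Lemma 5 and (3).

For the first, let $T=k-d$ and $A=576\,dW\ln k\ln^2d$. Let $\mathcal D_t$ be the dictionary after $t$ greedy steps, and put $\Delta_t=L(\mathcal D_t)-4n$. By (3), $4n\le(2\pi d/n)W$. It remains to prove $\Delta_T\le A/T$.

If $d\le2$, every cost is at most 4 and $\Delta_T\le0$. Let $d\ge3$ and suppose $\Delta_T>A/T$. Then $\Delta_t>A/T$ for all $t\le T$. Write $m_t(\theta)=|\{x:v_x(\mathcal D_t)\ge\theta\}|$. Since all costs are at most $2d$,
$$\Delta_t\le\int_4^{2d}m_t(\theta)\,d\theta\le\ln d\cdot\max_{4\le\theta\le2d}\theta\,m_t(\theta).$$

A maximizing $\theta$ satisfies (5), because $\Delta_t/\ln d>A/(k\ln d)\ge288\,dW\ln k/k$. For $t<T$, Lemma 4 and the greedy rule give $\Delta_t-\Delta_{t+1}\ge\Delta_t^2/A$. Hence
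$$\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\ge\frac1A .$$
Summing over $t$ yields $1/\Delta_T>T/A$, a contradiction. ■

The loss in the second rate is at most $\pi d^2/(2n)$ for every $k\ge d$. It is at most $\pi d^{3/2}/(\sqrt2\,n)$ for $k\ge2d$. Together with the first rate, this gives the three cases listed in Section I-A.

## IV. Hard Data Sets

When $k\ge d^{3/2}$, Algorithm 1 has rate $1-(d/k)^{1-o(1)}$ as $k\to\infty$. We now show that this exponent is optimal, even under the normalization of [18]. The reduction packs many copies of a small gadget into a graph with few vertices. The packing is the construction of Behrend [5] and Ruzsa and Szemerédi [17]; see also [1].

**Theorem 2.** *Fix $\epsilon>0$ and let $\Lambda=W$. Unless P = NP, no polynomial-time algorithm always returns $k$ samples with*
$$g(\mathcal D)\ge\big(1-(d/k)^{1+\epsilon}\big)g(\mathcal D^*).$$
*This holds even for distinct rational unit vectors with nonnegative inner products and $k\ge d^{3/2}$.*

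*Proof:* We reduce from Exact Cover by 3-Sets, which is NP-complete [11]. Given $m$ triples on $3t$ elements, it asks whether $t$ of them are pairwise disjoint. We may assume that every element lies in a triple.

*The gadget.* The graph $H$ has $N=2+m+3t$ vertices. A root lies in layer 0, a relay in layer 1, the triples in layer 2, and the elements in layer 3. There are three kinds of edges:

- *Short* edges join the root to the relay, the relay to every triple, and every triple to its elements. There are $s_0=4m+1$ of them.
- *Medium* edges join the root to every triple.
- *Long* edges join the root to every element.

*The packing.* Fix an integer $r\ge9$ with $(r-4)(1+\epsilon)>r+2$, and let $q=4^rN^2$. Vectors in $[q]^r=\{1,\dots,q\}^r$ have at most $rq^2$ different lengths. So some set $\mathcal Z\subseteq[q]^r$ of vectors of equal length has size at least $q^{r-3}$.

For each $(p,z)\in[q]^r\times\mathcal Z$, place a copy of $H$ by sending a vertex $h$ of layer $i$ to $(h,p+iz)$. Let $\Gamma$ be the union of these $R\ge q^{2r-3}$ copies. It has at most $N(4q)^r\le q^{r+1}$ vertices. An edge determines $z$ and then $p$, so the copies are edge-disjoint.

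Suppose a path through layers $0,2,3$ joins the ends of a long edge. Let the two path edges have parameters $z_1,z_2$, and let the long edge have parameter $z$. Then $2z_1+z_2=3z$, and equality of lengths forces $z_1=z_2=z$. Copies with the same $z$ and a common vertex coincide. Thus such a path lies in the same copy as the long edge.

*The samples.* Place a vertex $u$ of layer $i$ at
$$P_u=\big(i,\ \mathbf 1^{2i}\mathbf 0^{6-2i},\ e_u/2,\ e_u/2\big),$$
where the second block consists of $2i$ ones followed by $6-2i$ zeros. These points are linearly independent. An edge whose ends are $s$ layers apart has length $\sqrt{s^2+2s+1}=s+1$.

Orient all edges upward and form the samples as in Section II-B. They are distinct rational unit vectors. In the inner product of two unnormalized edge vectors, the first block contributes at least 1, the second at least 0, and the last two together at least $-1$. So all inner products are nonnegative.

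Set $k=R(s_0+t)$. The instance has polynomial size, and
$$d\le q^{r+1},\qquad k\le n\le5NR,\qquad d/k\le q^{-(r-4)},\qquad k\ge d^{3/2}.$$
A basis is a forest with $d$ edges, and all edge lengths lie in $[2,4]$. Hence $W\le2nd$ by (2).

*The costs.* The length of a path is its number of edges plus its total absolute change of layer. A selected edge costs 1. By (2), the unselected edges have the following costs:

- A short edge costs at least $5/2$. Any other path between its ends has at least two edges, and its total change of layer is odd and hence at least 3.
- A medium edge costs at least $4/3$.
- A long edge costs at least $5/4$. It costs at least $3/2$ unless its element is *covered*, that is, lies in a triple whose medium edge is selected in the same copy.

Let $c_0=s_0+\frac43m+\frac92t$. Consider a copy in which $\mu$ short edges are unselected, $\sigma$ medium edges and $\tau$ long edges are selected, and $\gamma\le3\sigma$ elements are covered. It has $s_0+f$ selected edges, where $f=\sigma+\tau-\mu$. Its total cost is at least
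$$c_0+\tfrac32\mu-\tfrac13\sigma-\tfrac12\tau-\tfrac14\gamma
=c_0-\tfrac{13}{12}f+\Big[\tfrac5{12}\mu+\tfrac7{12}\tau+\tfrac14(3\sigma-\gamma)\Big].$$
The bracket is either 0 or at least $1/4$. If it is 0, the copy has $f$ selected triples, and they are pairwise disjoint.

Put $L_1=R(c_0-\frac{13}{12}t)$. If an exact cover exists, select all short edges and the medium edges of that cover in every copy. This gives $L(\mathcal D^*)\le L_1$.

If no exact cover exists, every copy with bracket 0 has $f\le t-1$. The average of $f$ over all copies is $t$, and always $f\le N$. So at least $R/N$ copies have a positive bracket. Every dictionary of size $k$ then has $L\ge L_1+R/(4N)$.

*The gap.* An algorithm with the stated rate returns $\mathcal D$ with
$$L(\mathcal D)-L(\mathcal D^*)\le(d/k)^{1+\epsilon}W<q^{-(r+2)}\cdot10NRq^{r+1}\le\frac R{4N}.$$
Comparing $L(\mathcal D)$ with $L_1+R/(4N)$ therefore decides the exact cover instance. ■

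## V. Conclusion

The L1 objective of batch mode sparse active learning is not submodular. Its approximation rate nevertheless tends to one once the batch or the data set is sufficiently large relative to the rank. Seeded greedy selection loses a fraction $d/k$ up to logarithmic factors, and no polynomial-time algorithm improves this exponent unless P = NP. It remains open whether the logarithms can be removed, and whether the loss $d^{3/2}/n$ at $k=2d$ can be reduced to order $d/n$.
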